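\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\sG}{\mathsf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline\pi}
\newcommand{\hi}{\overline\pi}
\newcommand{\myzl}{\mu_{\mathrm{YZL}}}

\title{Differentially Private Model Merging under Subsampled DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

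\begin{document}
\maketitle

\begin{abstract}
A linear combination of private models trained on one dataset can meet a new privacy target with no further training. Yin, Zaheer and Li (2026) gave an accountant for this merger when the inputs are full-batch runs with clipped batch gradients, and left subsampled DP-SGD open. We give R\'enyi DP and privacy loss distribution accountants that pool the noise of the input models while keeping amplification by subsampling. They cover per-example clipping, contain the earlier guarantee as a special case, and improve it even with full batches. We also prove matching lower bounds in two settings. For smooth losses and constant hyperparameters, we find the worst-case privacy curve, exactly with full batches and asymptotically with many epochs or high noise. For arbitrary clipped batch gradients, we find the exact leading term of the R\'enyi privacy loss at high noise, for all schedules and sampling rates.
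\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{dmns} limits what a trained model reveals about any one record. The required level of privacy may change after training, and retraining is expensive. Yin, Zaheer and Li~\cite{yzl} proposed instead to merge existing models $\theta_1,\dots,\theta_N$ that were trained independently on the same data. Their linear combination (\textbf{LC}) mechanism releases $\sum_i\lambda_i\theta_i$. Their main result on LC (Theorems 6.2 and 6.3 and Corollary 6.4 there) shows that it is at least as private as a Gaussian mechanism with parameter
\begin{equation}\label{eq:yzl}
\myzl=\Big(\sum_{t=1}^T (\Delta_\lambda^{(t)})^2/(s_\lambda^{(t)})^2\Big)^{1/2}.
\end{equation}
Here $\Delta_\lambda^{(t)}$ is the sum of the weighted sensitivities at step $t$, and $(s_\lambda^{(t)})^2$ is the sum of the weighted noise variances. The noise of one model thus protects the others, even a non-private one.

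This analysis treats full batches, and its authors list subsampled DP-SGD as an open direction. It also needs the whole batch gradient to be clipped, whereas standard DP-SGD~\cite{abadi} clips each example. The two restrictions have one cause. The individual iterates are hidden, so gradients must be compared at different points. They can then differ even when the protected record is not sampled, and by much more than that record's contribution. Revealing all iterates restores amplification by subsampling but gives up the shared noise. This leads to our question: \textit{can a merged model benefit from subsampling and from the noise of the other models at once, and by exactly how much?}

Our approach treats the sensitivity of each step as a load that can be moved to later steps, including steps of other runs. We obtain the following results.
\begin{itemize}[leftmargin=*]
\item We bound the privacy of LC by that of a Gaussian mixture mechanism whose random sensitivities have been moved in this way (Theorem~\ref{thm:main}). This gives accountants for subsampled DP-SGD. In the setting of~\cite{yzl}, it recovers~\eqref{eq:yzl} and can improve it by an unbounded factor.
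\item For smooth losses, with hyperparameters constant within each run, we find the optimal Gaussian parameter (Theorem~\ref{thm:smooth}). It is exact with full batches, and asymptotically exact with many epochs or high noise. For runs of equal length with zero curvature and sampling rate $q$, it equals $q\,\myzl$.
\item In the model of~\cite{yzl}, with no assumption on the loss, we find the exact leading term of the worst-case R\'enyi privacy loss at high noise, for all schedules and sampling rates (Theorem~\ref{thm:hermite}). If no run holds more than half of the noise variance, linear losses are the worst case to leading order.
\end{itemize}

\section{Related Work and Preliminaries}
\textbf{Model Merging.} Parameter averaging is a standard way to improve accuracy~\cite{soups}. The closest work to ours is~\cite{yzl}, which uses it to meet a privacy target. Liu et al.~\cite{liu} merge private models trained on disjoint datasets and treat the merge as post-processing. Heikkil\"a~\cite{heikkila} pools noise step by step across clients with disjoint data. We do not rely on that analysis.

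\textbf{Hidden Iterates.} Privacy amplification by iteration~\cite{fmtt,at,bsa,cl} postpones a shift to later steps of a single run. Our delay move is this idea. Our hand-over move uses the path-shifting argument behind shift Harnack inequalities, due to Wang~\cite{wang} and sharpened by Altschuler and Chewi~\cite{ac}. Choquette-Choo et al.~\cite{mmcc} reduce adaptive Gaussian mixture mechanisms to scalar ones and show that their sensitivities may be increased. Our main theorem shows that, for LC, they may also be moved. Its proof applies Ehrhard's symmetrization~\cite{ehrhard} one step at a time. For one run, Steinke et al.~\cite{steinke} study linear and quadratic instances, which our lower bounds extend. They and Annamalai~\cite{annamalai} also show that the hidden state can store and magnify a record's influence.

\textbf{Differential Privacy.} Neighboring datasets $D,D'$ differ by the replacement of one record. Let $P,Q$ be the laws of the merged model on $D,D'$. Write $\cH_\eps(P,Q)=\sup_S\{P(S)-e^\eps Q(S)\}$, and let $\cD_\alpha$ be the R\'enyi divergence of order $\alpha>1$. The privacy loss distribution (PLD) profile~\cite{sommer} and the R\'enyi DP (RDP) profile~\cite{mironov} are
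\[
\delta^{\rm LC}(\eps)=\sup_{D\sim D'}\cH_\eps(P,Q),\qquad \eps^{\rm LC}_\alpha=\sup_{D\sim D'}\cD_\alpha(P\|Q).
\]
LC is $(\eps,\delta)$-DP exactly when $\delta^{\rm LC}(\eps)\le\delta$. We put $\sG_\mu(\eps)=\cH_\eps(\cN(\mu,1),\cN(0,1))$. A mechanism is $\mu$-GDP~\cite{drs} if its PLD profile is at most $\sG_\mu$, and its RDP profile is then at most $\alpha\mu^2/2$. We use the standard fact that $\cH_\eps$ is lower semicontinuous under weak convergence.

\section{Problem Formulation}\label{sec:setup}
Run $i\in[N]$ takes $T_i$ steps in $\R^p$ from a fixed starting point. We index the steps by $k=(i,t)$ and let $K=\sum_iT_i$. Step $k$ is
\[
\theta_i^{(t)}=\theta_i^{(t-1)}-\eta_k\big(\tilde g_k(\theta_i^{(t-1)})+e_k\big),\qquad e_k\sim\cN(0,\sigma_k^2C_k^2I),
\]
with independent noise vectors. LC releases $\sum_i\lambda_i\theta_i^{(T_i)}$, and we discard runs with $\lambda_i=0$. The weighted sensitivity and noise level are
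\[
c_k=\lambda_i\eta_kC_k>0,\qquad s_k=\sigma_kc_k\ge0 .
\]
Non-private inputs, with $\sigma_k=0$, are allowed. We compare both datasets with a common reference gradient.

\begin{assumption}\label{as:ref}
For each neighboring pair, the randomness in the gradients consists of an element $W$ and a vector $b\in[0,\infty)^K$ with a prescribed law. Here $W$, $b$ and the noise are independent, and $W$ has the same law on both datasets. There are Borel maps $r_k$, determined by $W$ and common to both datasets, such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\|\tilde g_k(x)-r_k(x)\|\le b_kC_k$ for all $x$, on either dataset;
\item $\eta_kr_k$ is $\kappa_k$-Lipschitz, and $x\mapsto x-\eta_kr_k(x)$ is $L_k$-Lipschitz.
\end{enumerate}
We allow $\kappa_k=L_k=\infty$ in any run whose noise multipliers are all positive.
\end{assumption}

\textbf{Batch Clipping.} In the model of~\cite{yzl}, $\tilde g_k$ is an arbitrary function of the iterate and the batch with $\|\tilde g_k\|\le C_k$. The assumption holds with $r_k=0$, $b_k=1$, $\kappa_k=0$ and $L_k=1$. In~\eqref{eq:yzl} we have $\Delta_\lambda^{(t)}=2\sum_ic_{it}$ and $(s_\lambda^{(t)})^2=\sum_is_{it}^2$, where the sums range over runs with $T_i\ge t$.

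\textbf{Per-Example Clipping.} Under Poisson sampling, each of the $n$ records joins the batch $B_k$ independently with probability $q_k$. Standard DP-SGD uses
\[
\tilde g_k(x)=\frac1{q_kn}\sum_{z\in B_k}\operatorname{clip}\big(\nabla\ell(x;z),\bar C_k\big),\qquad C_k=\frac{\bar C_k}{q_kn}.
\]
Let $W$ list the batch memberships of the shared records, and let $r_k$ be their part of this sum. Let $b_k\sim\mathrm{Bernoulli}(q_k)$ indicate that the differing record is sampled. The assumption then holds for every loss with infinite constants, if the noise is positive.

If the loss is $\beta$-smooth, we can take $\kappa_k=(1+\rho)\eta_k\beta$ and $L_k=1+\kappa_k$ for any $\rho\in(0,1]$, because clipping is $1$-Lipschitz. By the Chernoff bound on the batch sizes, (ii) then fails with probability at most $\delta_0=\sum_ke^{-\rho^2q_kn/3}$. If also the loss is convex, clipping is inactive and $\kappa_k\le2$, we can take $L_k=1$.

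\textbf{Necessity of Further Structure.} One might hope that Poisson sampling at rate $q$ always multiplies~\eqref{eq:yzl} by roughly $q$. This is false, because a run can remember a single appearance of the record.

\begin{proposition}[Subsampling alone may not help]\label{prop:limit}
Consider two runs of $T$ steps with batch clipping, constant hyperparameters, Poisson rate $q>0$, and $\sigma_1>\sigma_2=0$. Let $\mu=\frac{c_2}{c_1+c_2}\myzl$. There are gradient maps for which
$\delta^{\rm LC}(\eps)\ge\sG_\mu(\eps)-(1+e^\eps)\mu/(qT)$ for all $\eps\ge0$.
\end{proposition}

The proof is in Appendix~\ref{app:limit}. When $c_1\ll c_2$ and $qT\gg\mu$, subsampling therefore gains almost nothing. The example uses both a non-smooth gradient and a low-noise run. Section~\ref{sec:tight} shows that the factor $q$ returns when either feature is suitably excluded.

\section{Privacy of Linear Combination under Subsampling}\label{sec:main}
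Since the runs do not interact, we may analyze their steps in any order that preserves the order within each run. Fix such an \emph{interleaving} and number the steps $1,\dots,K$ accordingly. Let $\mathrm{aft}(k)$ be the set of steps after $k$ in the run of $k$.

\begin{definition}[Transfer cone]
Let $\one_k$ be the $k$th unit vector of $\R^K$. The cone $\cK$ consists of all nonnegative combinations of the following vectors, omitting any with an infinite entry.
\begin{itemize}[leftmargin=*,nosep]
\item \emph{Increase:} $\one_k$.
\item \emph{Delay:} $L_l\one_l-\one_k$, where $l$ is the next step in the run of $k$.
\item \emph{Hand-over:} $\one_l-\one_k+\sum_{j\in\mathrm{aft}(k)\cup\mathrm{aft}(l)}\kappa_j\one_j$, where $k<l$ belong to different runs.
\end{itemize}
We write $x\preceq y$ if $y-x\in\cK$. A Borel set $A\subseteq\R^K$ is \emph{increasing} if $A+\cK\subseteq A$.
\end{definition}

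A hand-over displaces two runs in opposite directions, which leaves the merged model unchanged. The terms $\kappa_j$ pay for holding the displacements fixed until both runs end. From now on, let $\xi=(b_kc_k)_k$ and let $Z\sim\cN(0,\operatorname{diag}(s_k^2))$ be independent of $b$.

\begin{theorem}[Accounting for LC]\label{thm:main}
Under Assumption~\ref{as:ref}, for every interleaving and every real $\eps$,
\begin{equation}\label{eq:main}
\delta^{\rm LC}(\eps)\le\delta^{\cK}(\eps):=\sup_{A\ \mathrm{increasing}}\big\{\Pr(Z+\xi\in A)-e^\eps\Pr(Z-\xi\in A)\big\}.
\end{equation}
Consequently, the following hold for every measurable function $M=M(b)$ with $M\succeq\xi$.

\textbf{(1) PLD bound.} $\delta^{\rm LC}(\eps)\le\cH_\eps(Z+M,\,Z-M)$.

\textbf{(2) RDP bound.} $\eps_\alpha^{\rm LC}\le\cD_\alpha(Z+M\,\|\,Z-M)$ for every $\alpha>1$.

If condition (ii) fails with probability at most $\delta_0$ over $W$, then~\eqref{eq:main} and the PLD bound hold with $\delta_0$ added.
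\end{theorem}

The proof is in Appendix~\ref{app:main}. The sampling pattern $b$ stays hidden inside the mixtures $Z\pm M$, which preserves amplification. The freedom to choose $M$ pools the noise. The entries of $M$ may be negative.

\subsection{RDP and PLD Accounting}
Suppose that the $b_k\sim\mathrm{Bernoulli}(q_k)$ are independent and that all $s_k>0$. For a fixed $\vartheta\in\cK$, the vector $M=\xi+\vartheta$ has independent coordinates. LC is therefore dominated by the composition of the scalar pairs
\begin{equation}\label{eq:pairs}
P_k^{\pm}=(1-q_k)\,\cN(\pm\vartheta_k,s_k^2)+q_k\,\cN(\pm(\vartheta_k+c_k),s_k^2),\qquad k=1,\dots,K.
\end{equation}
The choice $\vartheta=0$ gives the usual accountant for releasing all the models. Algorithm~\ref{alg} also tries a $\vartheta$ tuned to the mean sensitivities $d_k=q_kc_k$. Every $\vartheta\in\cK$ is valid, so its quadratic program need not be solved exactly.

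\begin{algorithm}[h]
\caption{Certifying Combination Coefficients under Poisson Sampling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} target $(\eps',\delta')$, weights $\lambda$, hyperparameters, an interleaving.
\State Find $\vartheta^*\in\cK$ minimizing $\sum_k(d_k+\vartheta_k)^2/s_k^2$.
\State For $\vartheta\in\{0,\vartheta^*\}$, compose the pairs~\eqref{eq:pairs} by adding their RDP costs or convolving their PLDs.
\State \textbf{Accept} $\lambda$ if either result certifies $(\eps',\delta'-\delta_0)$-DP.
\end{algorithmic}
\end{algorithm}

For analytical bounds, define
\[
\|x\|_s=\Big(\sum_kx_k^2/s_k^2\Big)^{1/2},\qquad \cost(x)=\inf_{M\succeq x}\|M\|_s,
\]
with $0/0=0$. At high noise, subsampling essentially replaces each $c_k$ by $d_k$.

\begin{corollary}\label{cor:amp}
Let the $b_k\sim\mathrm{Bernoulli}(q_k)$ be independent, and let $\sigma=\min_k\sigma_k>0$. For $\zeta\in(0,1)$, put
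$\gamma_1=\exp\big(\sqrt{2\log(K/\zeta)}/\sigma+1/\sigma^2\big)-1$. Then
\[
\delta^{\cK}(\eps)\le\sG_{2(1+\gamma_1)\cost(d)}(\eps)+(1+e^\eps)\zeta .
\]
\end{corollary}

\subsection{Case Study: Full-Batch Training}
\begin{corollary}\label{cor:full}
Under batch clipping, LC is $\mu$-GDP, where $\mu$ is the minimum of $2\cost(c)$ over interleavings.

\textbf{(1) Improvement.} We have $\mu\le\myzl$. If $\myzl<\infty$, the inequality is strict whenever $\Delta_\lambda^{(t)}/(s_\lambda^{(t)})^2$ decreases at some step.

\textbf{(2) Tightness.} Suppose that some $s_k>0$ and that $c_k/s_k^2$ is nonincreasing along each run. Then $\mu=2\sum_kc_k/(\sum_ks_k^2)^{1/2}$, and linear losses attain the profile $\sG_\mu$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The strict improvement occurs, for example, under any learning-rate warmup shared by the runs. For an unbounded improvement, take two runs with constant hyperparameters and $T_1<T_2$. Then $\myzl\ge2\sqrt{T_2-T_1}/\sigma_2$ for every $\lambda_2>0$, while $\mu\to2\sqrt{T_1}/\sigma_1$ as $\lambda_2\to0$.

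\section{Worst-Case Bounds and Tightness}\label{sec:tight}
\subsection{Linear Combination under Smooth Losses}
Suppose that the parameters are constant within each run, and write them as $c_i,s_i,q_i,\kappa_i,L_i$. Assume that $0\le\kappa_i<1\le L_i\le1+\kappa_i$ and that some $s_i>0$. Let the $b_{it}\sim\mathrm{Bernoulli}(q_i)$ be independent, with $q_i>0$. Put $\lo_{it}=(1-\kappa_i)^{T_i-t}$ and $\hi_{it}=L_i^{T_i-t}$, and define
\begin{equation}\label{eq:mustar}
\mu_\star=\max_{\lo\le\pi\le\hi}\ \frac{2\sum_{i,t}\pi_{it}\,q_ic_i}{\big(\sum_{i,t}\pi_{it}^2\,s_i^2\big)^{1/2}} .
\end{equation}
The weight $\pi_{it}$ is the factor by which the rest of run $i$ stretches step $t$. The proof below computes the maximizer by a one-dimensional search.

\begin{theorem}[Optimal accounting for smooth losses]\label{thm:smooth}
Let $\delta^{\rm wc}(\eps)$ be the supremum of $\delta^{\rm LC}(\eps)$ over all runs satisfying Assumption~\ref{as:ref} with these parameters. Let $\eps\ge0$.

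\textbf{(1) Full batches.} If every $q_i=1$, then $\delta^{\rm wc}(\eps)=\sG_{\mu_\star}(\eps)$.

\textbf{(2) Poisson sampling.} Let $\zeta\in(0,1)$ and $U_i=(1-\kappa_i)^{-T_i}$. Take $\gamma_1$ from Corollary~\ref{cor:amp}, with $\gamma_1=\infty$ if some $\sigma_i=0$, and set
\[
\gamma_2=4\sum_{i=1}^NU_i^2(1+\log T_i)\sqrt{\frac N{\zeta\,q_iT_i}},\qquad\gamma=\min\{\gamma_1,\gamma_2\}.
\]
Then
\[
\sG_{(1-\gamma)_+\mu_\star}(\eps)-(1+e^\eps)\zeta\ \le\ \delta^{\rm wc}(\eps)\ \le\ \sG_{(1+\gamma)\mu_\star}(\eps)+(1+e^\eps)\zeta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. The upper bounds come from Theorem~\ref{thm:main}, which is therefore asymptotically optimal in two regimes. One is high noise, $\sigma^2\gg\log(K/\zeta)$, with any number of epochs. The other is many epochs, $q_iT_i\gg\log^2T_i$, with $N$ and the $U_i$ bounded. The second regime allows any noise levels, including non-private inputs.

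The lower bounds also hold for ordinary DP-SGD on a single loss function.

\begin{proposition}\label{prop:real}
Fix $\beta\ge0$ and constant hyperparameters for per-example clipping, with $\eta_i\beta<1$ and some $\sigma_i>0$. Let $\delta_n(\eps)$ be the worst-case profile of LC over datasets of size $n$, starting points, and $\beta$-smooth losses shared by all runs. Then $\liminf_n\delta_n(\eps)$ and $\limsup_n\delta_n(\eps)$ both satisfy the conclusions of Theorem~\ref{thm:smooth} with $\kappa_i=\eta_i\beta$ and $L_i=1+\kappa_i$.
\end{proposition}

Here $\mu_\star$ does not depend on $n$, since all $c_i$ and $s_i$ scale as $1/n$. The proof is in Appendix~\ref{app:real}.

\subsection{Linear Combination under Arbitrary Losses}
We return to batch clipping, now with independent Poisson sampling. The schedules $\eta_k,C_k,q_k$ and $\sigma_k>0$ are arbitrary. Let $V=\sum_ks_k^2$, and let
\[
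\omega_{it}=\frac1V\sum_{t'<t}s_{it'}^2
\]
be the share of the total noise that run $i$ has seen before its step $t$. Define
\begin{equation}\label{eq:mucirc}
\mu_\circ=\frac2{\sqrt V}\,\sup_a\ \sum_kq_kc_k\Big(\sum_{m\ge1}m\,a_m\,\omega_k^{m-1}\Big)^{1/2},
\end{equation}
where $a$ ranges over finitely supported probability vectors and $0^0=1$. The objective is concave in $a$.

\begin{theorem}[Exact leading term for arbitrary losses]\label{thm:hermite}
Let $\nu^2=\sum_k\sigma_k^{-2}$ and $\nu_q^2=\sum_kq_k^2\sigma_k^{-2}$, and suppose that $\nu\le1$. Let $\eps_\alpha^{\rm wc}$ be the supremum of $\eps_\alpha^{\rm LC}$ over all dimensions and all batch-clipped gradient maps. For every $\alpha>1$,
\[
\Big|\eps_\alpha^{\rm wc}-\frac\alpha2\mu_\circ^2\Big|\le C_\alpha\,\nu\,\nu_q^2,
\]
where $C_\alpha$ depends only on $\alpha$. If no run contributes more than half of $V$, then
\[
\mu_\circ=2\sum_kq_kc_k\Big/\sqrt V ,
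\]
which is the value for linear losses.
\end{theorem}

The proof is in Appendix~\ref{app:hermite}. If all noise multipliers grow by a factor $R$, the main term scales as $R^{-2}$ and the error as $R^{-3}$. So $\mu_\circ$ is the exact leading constant. The threshold of one half cannot be raised: a step with $\omega_k>1/2$ that carries almost all of $\sum_kq_kc_k$ gains a factor $\sqrt{2\omega_k}>1$ from the term $m=2$.

\section{Comparison with Earlier Merging and Composition Bounds}
\textbf{Full-Batch LC Accounting.} Take $N\ge2$ equally weighted runs with the same constants $q,\sigma,C$ and the same learning rates $\eta_t$. Theorem~\ref{thm:hermite} shows that, as $\sigma\to\infty$, the RDP bound of~\cite{yzl} exceeds the true worst case by the factor
\[
\frac{\myzl^2}{\mu_\circ^2}=\frac1{q^2}\cdot\frac{T\sum_t\eta_t^2}{(\sum_t\eta_t)^2}.
\]
The second factor is present even with full batches. It tends to $4/3$ for linear decay and grows linearly in $T$ for geometric decay.

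With per-example clipping, one cannot simply insert the smaller sensitivities into~\eqref{eq:yzl}. Suppose that $q_i=1$, $T_i=T\ge2$, all $\kappa_i>0$, and the ratios $c_i/s_i^2$ are not all equal. The choice $\pi\equiv1$ in~\eqref{eq:mustar} gives $\myzl$. Lowering $\pi_{i1}$ slightly in a run with the smallest ratio gives more. By Proposition~\ref{prop:real}, the substituted formula understates the worst-case privacy loss. This does not contradict~\cite{yzl}, whose theorem clips the batch gradient.

\textbf{Joint Release.} Theorem~\ref{thm:main} is never worse than composing the subsampled Gaussian accountants of the inputs, since $M=\xi$ is allowed. That composition does not depend on the positive weights $\lambda_i$. In contrast, suppose that all $L_k$ are finite and that run $1$ has positive noise. Place run $1$ last, delay all sensitivity of each other run to its final step, and hand it to the final step of run $1$. As $\lambda_1\to1$, the resulting PLD bound tends to the subsampled accountant of run $1$ alone.

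\section{Conclusion, Limitations, and Open Directions}
We have extended LC accounting to subsampled DP-SGD and shown that noise pooling and amplification can be combined. We have also identified the optimal constants for smooth losses with constant hyperparameters, and for arbitrary batch-clipped gradients at high noise.

With subsampling, our upper and lower bounds match only asymptotically. We do not determine the worst case for few epochs at low noise, or for decaying schedules outside Theorem~\ref{thm:hermite}. With per-example clipping, pooling beyond the final steps requires a smoothness bound, and the gain shrinks as $\eta\beta T$ grows. We have not run experiments, so the effect on accuracy remains to be measured.

\appendix
\section{Complete Proofs}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
\begin{proof}
Let $p=1$, start both runs at $0$, and give run $1$ zero gradients. Let $z\in D$ and $z'\in D'$ be the differing records. The weighted increment of run $2$ at a point $x$ is $c_2$ if $z$ is sampled, $-c_2$ if $z'$ is sampled, and $c_2\operatorname{sign}(x)$ otherwise, with $\operatorname{sign}(0)=0$.

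Let $\tau$ count the steps before the differing record is first sampled, so $\E\tau\le1/q$. The two outputs are $\pm c_2(T-\tau)_++\cN(0,Ts_1^2)$. Since $\mu=2c_2\sqrt T/s_1$, each is within total variation distance $c_2\E\tau/(s_1\sqrt T)\le\mu/(qT)$ of the corresponding law $\cN(\pm c_2T,Ts_1^2)$. This Gaussian pair has profile $\sG_\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $G\sim\cN(0,I_p)$, and let $\Phi$ be the standard normal distribution function. For a Borel set $U\subseteq\R^p$ and $s>0$, put $h_U(z)=s\,\Phi^{-1}(\Pr(z+sG\in U))\in[-\infty,\infty]$. We use two classical facts.
\begin{enumerate}[label=(G\arabic*),nosep]
\item $h_U(z)-\|w\|\le h_U(z+w)\le h_U(z)+\|w\|$. This is the Neyman--Pearson lemma for Gaussian shifts.
\item If $U+w\subseteq U'$ whenever $\|w\|\le a$, then $h_{U'}\ge h_U+a$. This is the Gaussian isoperimetric inequality of Sudakov--Tsirelson and Borell~\cite{borell}.
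\end{enumerate}

\begin{proof}
Fix a neighboring pair and a value of $W$ for which (ii) holds. Let $X_k\in(\R^p)^N$ list the weighted iterates $\lambda_i\theta_i$ after $k$ steps of the interleaving. Write $x_{[k]}$ for the block of $x$ that belongs to the run of step $k$, and $\iota_k$ for the embedding of $\R^p$ into that block. For a step $k$ of run $i$, put
\[
F_k(x)=x-\iota_k\big(\lambda_i\eta_k\,r_k(x_{[k]}/\lambda_i)\big).
\]
Given $b$, the process on either dataset has the form
\begin{equation}\label{eq:proc}
X_k=F_k(X_{k-1})+\iota_k(u_k+s_kG_k),\qquad\|u_k\|\le\xi_k .
\end{equation}
Here the $G_k$ are independent standard Gaussians, and $u_k$ is determined by $G_1,\dots,G_{k-1}$. In Steps 1--3 we assume that every $s_k>0$.

\textbf{Step 1: Symmetrizing a test.} Fix a Borel set $S\subseteq\R^p$. For $y\in\R^K$, let $S_K(y)=\{x:\sum_ix_i\in S\}$. For $k=K,\dots,1$, define
\begin{align*}
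h_k(z,y)&=s_k\,\Phi^{-1}\big(\Pr(z+s_k\iota_kG\in S_k(y))\big),\\
S_{k-1}(y)&=\{x:\ h_k(F_k(x),y)+y_k\ge0\}.
\end{align*}
These objects are jointly Borel by Fubini's theorem. Both $S_k(y)$ and $h_k(\cdot,y)$ depend only on $y_{k+1},\dots,y_K$. Let $A=\{y:X_0\in S_0(y)\}$. This set depends on neither $b$ nor the choice of dataset.

\textbf{Step 2: Comparing probabilities.} We claim that every process of the form~\eqref{eq:proc}, with $\xi$ fixed, satisfies
\begin{equation}\label{eq:sandwich}
\Pr(Z-\xi\in A)\le\Pr(X_K\in S_K)\le\Pr(Z+\xi\in A).
\end{equation}
Let $Y=Z+\xi$ be independent of the process. Condition on $G_1,\dots,G_{k-1}$ and $Y_{k+1},\dots,Y_K$. By (G1), the conditional probability that $X_k\in S_k(Y)$ is
\[
\Phi\Big(\frac{h_k(F_k(X_{k-1})+\iota_ku_k,Y)}{s_k}\Big)\le\Phi\Big(\frac{h_k(F_k(X_{k-1}),Y)+\xi_k}{s_k}\Big).
\]
Since $Y_k\sim\cN(\xi_k,s_k^2)$, the right side is the conditional probability that $X_{k-1}\in S_{k-1}(Y)$. Taking expectations and chaining over $k$ gives the upper bound. The lower bound follows in the same way with $Y=Z-\xi$.

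\textbf{Step 3: The set $A$ is increasing.} Let $v$ be a generator of $\cK$, let $a\ge0$, and put $y'=y+av$. Say that $w\in(\R^p)^N$ is \emph{absorbed at level $j$} if $S_j(y)+w\subseteq S_j(y')$. It suffices to show that $0$ is absorbed at level $0$. We use two rules.

\emph{Rule 1.} Suppose that $w$ is absorbed at level $j$ and that $w'$ agrees with $w$ outside the block of step $j$. If
\[
y_j'-y_j\ge\|w'-w\|+\kappa_j\|w'_{[j]}\|\qquad(\text{with }\infty\cdot0=0),
\]
then $w'$ is absorbed at level $j-1$.

Indeed, absorption of $w$ gives $h_j(F_j(x)+w,y')\ge h_j(F_j(x),y)$. The points $F_j(x+w')$ and $F_j(x)+w$ differ only in the block of step $j$, and by at most $y'_j-y_j$. By (G1),
\[
h_j(F_j(x+w'),y')+y_j'\ge h_j(F_j(x),y)+y_j .
\]

\emph{Rule 2.} Suppose that $\iota_jw$ is absorbed at level $j$ whenever $\|w\|\le a$, and that $y_j'=y_j-a$. Then $0$ is absorbed at level $j-1$.

Indeed, apply (G2) to the sections of $S_j(y)$ and $S_j(y')$ along the block of step $j$. It gives $h_j(z,y')\ge h_j(z,y)+a$ for every $z$.

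We now treat the three kinds of generator.

\emph{Increase.} The vector $0$ is absorbed at level $K$, and Rule 1 carries it to level $0$.

\emph{Delay from $k$ to $l$.} Here $h_l(\cdot,y')=h_l(\cdot,y)$. For $\|w\|\le a$, the points $F_l(x+\iota_kw)$ and $F_l(x)$ differ only in the block of step $l$, and by at most $L_la=y_l'-y_l$. By (G1), $\iota_kw$ is absorbed at level $l-1$. The steps strictly between $k$ and $l$ belong to other runs, so Rule 1 carries $\iota_kw$ to level $k$. By Rule 2, $0$ is absorbed at level $k-1$, and Rule 1 carries it to level $0$.

\emph{Hand-over from $k$ to $l$.} Let $\|w\|\le a$. The blocks of $\iota_kw-\iota_lw$ sum to zero, so this vector is absorbed at level $K$. We have $y_j'-y_j=\kappa_ja$ on $\mathrm{aft}(k)\cup\mathrm{aft}(l)$, so Rule 1 carries it to level $l$. At step $l$, apply Rule 1 with $w'=\iota_kw$. This is allowed because $w'_{[l]}=0$ and $y_l'-y_l=a$. Rule 1 then carries $\iota_kw$ to level $k$, and we finish as for a delay.

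Averaging~\eqref{eq:sandwich} over $b$, which is independent of $W$, now gives
\begin{equation}\label{eq:cond}
\cH_\eps\big(P(\cdot\mid W),Q(\cdot\mid W)\big)\le\delta^{\cK}(\eps).
\end{equation}

\textbf{Step 4: Noise-free steps.} In~\eqref{eq:proc}, replace each $s_k=0$ by $\varsigma>0$, keeping the random vectors $u_k$ of the original process. Steps 1--3 apply to the modified process. Its value of $\delta^{\cK}$ is at most the original one, because we can condition on the extra noise in $Z$ and translates of increasing sets are increasing. Only runs with finite Lipschitz constants are modified, so the outputs converge almost surely as $\varsigma\to0$. Lower semicontinuity gives~\eqref{eq:cond}.

\textbf{Step 5: Conclusion.} Averaging~\eqref{eq:cond} over $W$ proves~\eqref{eq:main}. Values of $W$ that violate (ii) contribute at most $\delta_0$. If $M\succeq\xi$ and $A$ is increasing, then
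\[
\Pr(Z+\xi\in A)\le\Pr(Z+M\in A),\qquad\Pr(Z-\xi\in A)\ge\Pr(Z-M\in A).
\]
This gives the PLD bound for all real $\eps$. The RDP bound follows from the identity
\[
e^{(\alpha-1)\cD_\alpha(P\|Q)}=\alpha(\alpha-1)\int_\R e^{(\alpha-1)\eps}\,\cH_\eps(P,Q)\,d\eps .
\]
To verify it, integrate $x^\alpha=\alpha(\alpha-1)\int_0^\infty t^{\alpha-2}(x-t)_+\,dt$ at $x=dP/dQ$ against $Q$. Both sides are infinite if $P\not\ll Q$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:amp} and~\ref{cor:full}}\label{app:cor}
\begin{lemma}\label{lem:finish}
Fix $x\in\R^K$. Suppose that $Z+\xi$ can be coupled with a copy $Z'$ of $Z$ so that $Z+\xi\preceq Z'+x$ with probability at least $1-\zeta$. Then $\delta^{\cK}(\eps)\le\sG_{2\cost(x)}(\eps)+(1+e^\eps)\zeta$.
\end{lemma}
\begin{proof}
Let $M\succeq x$ be fixed and let $A$ be increasing. Then $\Pr(Z+\xi\in A)\le\Pr(Z'+M\in A)+\zeta$. Since $Z-\xi$ has the law of $-(Z+\xi)$, also $\Pr(Z-\xi\in A)\ge\Pr(-Z'-M\in A)-\zeta$. The pair $(Z'+M,-Z'-M)$ has profile $\sG_{2\|M\|_s}$. Take the infimum over $M$.
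\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
Fix $k$, and put $m=1/\sigma_k$ and $Y=Z_k/s_k+b_km$. The distribution function of $Y$ is $F(y)=(1-q_k)\Phi(y)+q_k\Phi(y-m)$. Define $Z_k'=s_k\Phi^{-1}(F(Y))$, so that $Z'$ is a copy of $Z$. The difference $\psi=Y-Z_k'/s_k$ lies in $[0,m]$ and satisfies
\[
\Phi(Y)-\Phi(Y-\psi)=q_k\big(\Phi(Y)-\Phi(Y-m)\big).
\]
By the mean value theorem, $\psi=q_km\,\Phi'(y_2)/\Phi'(y_1)$ for some $y_1,y_2\in[Y-m,Y]$.

Let $\tau=\sqrt{2\log(K/\zeta)}$. If $|Z_k|\le\tau s_k$, then $|y_1^2-y_2^2|/2\le m(\tau+m)\le\log(1+\gamma_1)$. Since $\Pr(|Z_k|>\tau s_k)\le e^{-\tau^2/2}$, with probability at least $1-\zeta$ we have
\begin{equation}\label{eq:quantile}
Z_k'+\frac{d_k}{1+\gamma_1}\le Z_k+\xi_k\le Z_k'+(1+\gamma_1)d_k\qquad\text{for all }k .
\end{equation}
Apply Lemma~\ref{lem:finish} with $x=(1+\gamma_1)d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
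Here $\xi=c$, so the GDP claim is Lemma~\ref{lem:finish} with $\zeta=0$. The cone contains $\one_l-\one_k$ for all $k<l$.

Let $I$ be a set of steps that appear in nonincreasing order of $c_k/s_k^2$. On $I$, put $M_k=\varrho_Is_k^2$, where $\varrho_I=\sum_Ic_k/\sum_Is_k^2$. The entries of $M-c$ on $I$ sum to zero, and the negative ones precede the positive ones. Hence they form a vector in $\cK$. Moreover, $\sum_IM_k^2/s_k^2=(\sum_Ic_k)^2/\sum_Is_k^2$.

For (1), assume $\myzl<\infty$. Order the steps by $t$, and for equal $t$ by decreasing $c_k/s_k^2$. Apply the construction to each set $I_t$ of steps with time $t$. This gives $M\succeq c$ with $2\|M\|_s=\myzl$. If $\varrho_{I_t}>\varrho_{I_{t+1}}$, move a small amount $a$ from a noisy step in $I_t$ to a noisy step in $I_{t+1}$. This changes $\|M\|_s^2$ by $2a(\varrho_{I_{t+1}}-\varrho_{I_t})+O(a^2)<0$.

For (2), sort all steps by decreasing $c_k/s_k^2$, breaking ties by time. This is an interleaving, and we take $I$ to be the set of all steps. Constant gradients $\mp C_k$ in one dimension give the outputs $\cN(\pm\sum_kc_k,\sum_ks_k^2)$, which attain the bound.
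\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
\begin{proof}
\textbf{Step 1: Solving~\eqref{eq:mustar}.} Write $d_i=q_ic_i$. For $\varrho\ge0$, define
\[
o_{it}=(d_i-\varrho\,\hi_{it}s_i^2)_+,\qquad a_{it}=(\varrho\,\lo_{it}s_i^2-d_i)_+ .
\]
The difference $\sum\hi_{it}o_{it}-\sum\lo_{it}a_{it}$ is continuous in $\varrho$, is positive at $0$, and tends to $-\infty$. Choose $\varrho>0$ at which the two sums are equal, and call their common value $\Sigma$.

Let $\pi_{it}$ be the point of $[\lo_{it},\hi_{it}]$ nearest to $d_i/(\varrho s_i^2)$, with $\pi_{it}=\hi_{it}$ if $s_i=0$. Put $M_{it}=\varrho\,\pi_{it}s_i^2$, so that $M=d-o+a$. Every $\pi'$ with $\lo\le\pi'\le\hi$ satisfies $\langle\pi',a-o\rangle\ge0$. By Cauchy--Schwarz,
\[
\langle\pi',d\rangle\le\langle\pi',M\rangle\le\|M\|_s\Big(\sum(\pi'_{it})^2s_i^2\Big)^{1/2}.
\]
Both inequalities are equalities at $\pi'=\pi$. Thus $\pi$ attains~\eqref{eq:mustar}, and $\mu_\star=2\|M\|_s$.

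\textbf{Step 2: Showing $d\preceq M$.} Call run $i$ a \emph{donor} if $d_i>\varrho s_i^2$, and a \emph{receiver} otherwise. Since $\lo\le1\le\hi$, the vector $o$ is supported on donors and $a$ on receivers. Choose an interleaving in which all donor steps come first. Delays move each $o_{it}$ to the last step of its run, where it becomes $\hi_{it}o_{it}$. These last steps then hold a total of $\Sigma$ to be handed over.

For a receiver $i$, define $z_0=0$ and $z_t=(1-\kappa_i)z_{t-1}+a_{it}$. The sequence $a_{it}$ is nonnegative and nondecreasing in $t$, so $z_t\ge z_{t-1}$ by induction. For each $t$, hand the amount $z_t-z_{t-1}$ to step $(i,t)$ from the last steps of the donors. Counting the terms caused by earlier hand-overs, step $(i,t)$ gains
\[
(z_t-z_{t-1})+\kappa_iz_{t-1}=a_{it}.
\]
Receiver $i$ takes in $z_{T_i}=\sum_t\lo_{it}a_{it}$, and these amounts sum to $\Sigma$. Therefore $o\preceq a$, which means $d\preceq M$. The same hand-overs, taken from a single donor, give
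\begin{equation}\label{eq:donor}
\Sigma\,\one_{iT_i}\preceq a\qquad\text{for every donor }i .
\end{equation}
We have shown that $2\cost(d)\le\mu_\star$. Lemma~\ref{lem:finish} gives the upper bound in (1), and Corollary~\ref{cor:amp} gives the upper bound in (2) with $\gamma_1$.

\textbf{Step 3: The upper bound with $\gamma_2$.} Let $x$ be supported on run $i$, and put $R_t=\sum_{t'\ge t}\hi_{it'}x_{it'}$. Then
\[
x=R_1\frac{\one_{i1}}{\hi_{i1}}+\sum_{t\ge2}R_t\Big(\frac{\one_{it}}{\hi_{it}}-\frac{\one_{i,t-1}}{\hi_{i,t-1}}\Big).
\]
Each bracket is a positive multiple of a delay, so $x\in\cK$ if every $R_t\ge0$.

The H\'ajek--R\'enyi inequality~\cite{hr} states that independent centered variables $Y_j$ satisfy
\[
\Pr\Big(\max_{m\le T}m^{-1/2}\Big|\sum_{j\le m}Y_j\Big|\ge\Lambda\Big)\le\Lambda^{-2}\sum_{j\le T}\frac{\operatorname{Var}Y_j}j .
\]
Put $H_i=1+\log T_i$ and $\Lambda_i=U_ic_i\sqrt{Nq_iH_i/\zeta}$. Note that $\hi_{it}\le U_i$, since $1+\kappa_i\le(1-\kappa_i)^{-1}$. Apply the inequality to each run in reverse time. With probability at least $1-\zeta$,
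\[
\sum_{t'\ge t}\hi_{it'}(\xi_{it'}-d_i)\le\Lambda_i\sqrt{T_i-t+1}\qquad\text{for all }i,t .
\]
Let $\chi^i$ be supported on run $i$, with entries $(T_i-t+1)^{-1/2}$. Its weighted suffix sums $R_t$ are at least $\sqrt{T_i-t+1}$. On the event above we therefore have $\xi\preceq d+\sum_i\Lambda_i\chi^i$. We claim that
\begin{equation}\label{eq:chi}
\cost(\chi^i)\le\frac{4U_i\sqrt{H_i}}{d_i\sqrt{T_i}}\,\|M\|_s .
\end{equation}

Suppose first that $d_i\le2U_i\varrho s_i^2$. Then $M_{it}\ge\min\{d_i,\varrho s_i^2\}\ge d_i/(2U_i)$, so $\|M\|_s\ge d_i\sqrt{T_i}/(2U_is_i)$. Since $\|\chi^i\|_s\le\sqrt{H_i}/s_i$, the claim follows.

Otherwise $i$ is a donor and $o_{it}\ge d_i/2$, so $\Sigma\ge T_id_i/2$. Delays and~\eqref{eq:donor} give
\[
\chi^i\preceq2U_i\sqrt{T_i}\,\one_{iT_i}\preceq\frac{2U_i\sqrt{T_i}}{\Sigma}\,a .
\]
Since $0\le a\le M$ entrywise, the claim follows again.

The function $\cost$ is subadditive and positively homogeneous, so~\eqref{eq:chi} yields
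\[
\cost\Big(d+\sum_i\Lambda_i\chi^i\Big)\le(1+\gamma_2)\|M\|_s .
\]
Lemma~\ref{lem:finish} completes the upper bound.

\textbf{Step 4: The lower bounds.} For a donor, $\pi_{it}=\min\{d_i/(\varrho s_i^2),\hi_{it}\}$. For a receiver, $\pi_{it}=\max\{d_i/(\varrho s_i^2),\lo_{it}\}$. Set $\pi_{i0}=\pi_{i1}$. In both cases $\pi_{iT_i}=1$ and $\pi_{i,t-1}/\pi_{it}\in[1-\kappa_i,L_i]$. Take $p=1$, start all runs at $0$, and let
\begin{equation}\label{eq:instance}
r_{it}(x)=\frac1{\eta_i}\Big(1-\frac{\pi_{i,t-1}}{\pi_{it}}\Big)x,\qquad\tilde g_{it}=r_{it}\mp b_{it}C_i ,
\end{equation}
with one sign for each dataset. Assumption~\ref{as:ref} holds. Unrolling the recursion shows that the two outputs have the laws of $\pm\langle\pi,Z+\xi\rangle$. If every $q_i=1$, this pair has profile $\sG_{\mu_\star}$, which proves (1).

For (2), we may assume $\gamma<1$. It suffices to find a copy $Z'$ of $Z$ such that, with probability at least $1-\zeta$,
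\begin{equation}\label{eq:lower}
\langle\pi,Z+\xi\rangle\ge\langle\pi,Z'\rangle+(1-\gamma)\langle\pi,d\rangle .
\end{equation}
Indeed, the right side and its negative form a Gaussian pair with parameter $(1-\gamma)\mu_\star$. The optimal test for that pair is an upper half-line, and using it on the true outputs loses at most $(1+e^\eps)\zeta$.

If $\gamma=\gamma_1$, then~\eqref{eq:lower} follows from~\eqref{eq:quantile}. If $\gamma=\gamma_2$, take $Z'=Z$. Since $\max_t\pi_{it}\le U_i\min_t\pi_{it}$,
\[
\operatorname{Var}\langle\pi,\xi\rangle\le\sum_iq_ic_i^2\sum_t\pi_{it}^2\le\sum_i\frac{U_i}{q_iT_i}\Big(d_i\sum_t\pi_{it}\Big)^2\le\zeta\gamma_2^2\langle\pi,d\rangle^2 .
\]
Chebyshev's inequality gives~\eqref{eq:lower}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}\label{app:real}
\begin{proof}
For the upper bound, take $\rho=n^{-1/4}$ in Section~\ref{sec:setup}, so that $\delta_0\to0$. Appendix~\ref{app:smooth} bounds $\delta^{\cK}$, and Theorem~\ref{thm:main} adds $\delta_0$. Both $\mu_\star$ and $\gamma$ are continuous in the $\kappa_i$ and $L_i$, so the bound passes to the limit.

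For the lower bound, we obtain~\eqref{eq:instance} as a limit. Write the parameter as $(x,\tau)\in\R^2$, where $\tau$ serves as a clock. Let $g=\frac12\min_i\bar C_i$. Start run $i$ at $(0,\tau_i)$, with the $\tau_i$ chosen so that all the points $\tau_{it}=\tau_i+(t-1)\eta_ig$ are distinct. Choose a smooth, compactly supported $h:\R\to[-\beta,\beta]$ with $h(\tau_{it})=(1-\pi_{i,t-1}/\pi_{it})/\eta_i$. Give every shared record the loss
\[
\ell_n(x,\tau)=-g\tau+(1-n^{-1/4})\,h(\tau)\,\frac{1-\cos(\sqrt n\,x)}n .
\]
If $\beta=0$, this loss is linear. Otherwise its Hessian has norm at most $(1-n^{-1/4})\beta+O(n^{-1/2})$, which is at most $\beta$ for large $n$. Its gradient has norm $g+O(n^{-1/2})$, so it is not clipped for large $n$. Give the differing record the loss $\mp x\max_i\bar C_i$, whose gradient is clipped to norm $\bar C_i$ in run $i$.

The number of shared records in a batch of run $i$, divided by $q_in$, tends to $1$ in probability. Hence the clock of run $i$ before step $t$ tends to $\tau_{it}$. Moreover, $n\,\partial_x\ell_n(u/n,\tau)\to h(\tau)u$ locally uniformly. By induction on $t$, the first coordinates multiplied by $n$ converge jointly in law to the runs~\eqref{eq:instance} with $C_i=\bar C_i/q_i$. Post-processing and lower semicontinuity transfer the lower bounds of Appendix~\ref{app:smooth} to $\liminf_n\delta_n(\eps)$.
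\end{proof}

\subsection{Proof of Theorem~\ref{thm:hermite}}\label{app:hermite}
\begin{proof}
Fix a neighboring pair, gradient maps, and any interleaving. Let $W$ list the batch memberships of the shared records, and let $y_k$ be the increment of $\lambda_i\theta_i$ at step $k$. Up to a fixed translation, the merged model is $X=\sum_ky_k$. Let $X_k^-$ be the sum of the earlier increments in the run of step $k$.

On $D$, given $W$ and the past, $y_k$ has law
\[
(1-q_k)\,\cN(v_k^0,s_k^2I)+q_k\,\cN(v_k,s_k^2I).
\]
On $D'$, the mean $v_k$ is replaced by $v_k'$. The three means are functions of $(W,X_k^-)$ with norm at most $c_k$. All expectations and $L^r$ norms below refer to the reference measure under which $W$ keeps its law and the $y_k\sim\cN(0,s_k^2I)$ are independent of each other and of $W$. Implied constants depend only on $\alpha$ and $r$.

\textbf{Step 1: Expanding the likelihood ratios.} Let $\mathcal E_k(v)=\exp(\langle v,y_k\rangle/s_k^2-\|v\|^2/(2s_k^2))$, and define
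\[
f_k=(1-q_k)\mathcal E_k(v_k^0)+q_k\mathcal E_k(v_k),\qquad R_k=f_1\cdots f_k .
\]
Define $f_k'$ and $R_k'$ in the same way from $v_k'$. Then $R_K$ and $R_K'$ are the densities of $(W,y)$ on the two datasets. Put
\[
J_k=q_k\langle v_k-v_k',y_k\rangle/s_k^2,\qquad J=\sum_kJ_k .
\]
Given the past, each $\mathcal E_k$ has the law of $e^{uG-u^2/2}$, where $G\sim\cN(0,1)$ and $0\le u\le1/\sigma_k\le1$. For $r\ge1$ or $r\le0$, Jensen's inequality bounds the conditional mean of $f_k^r$ by $e^{r(r-1)/(2\sigma_k^2)}$. Since $\nu\le1$, we get $\E R_k^r\le e^{r(r-1)/2}$, and likewise for $R_k'$.

For $r\ge2$, Taylor expansion in $u$ gives the following bounds on conditional $L^r$ norms:
\[
\|f_k-1\|_r+\|f_k'-1\|_r\lesssim\frac1{\sigma_k},\qquad\|f_k-f_k'\|_r\lesssim\frac{q_k}{\sigma_k},\qquad\|f_k-f_k'-J_k\|_r\lesssim\frac{q_k}{\sigma_k^2}.
\]
All these variables have conditional mean zero. By the inequalities of Burkholder~\cite{burkholder} and Minkowski, martingale differences $Y_k$ satisfy $\|\sum Y_k\|_r^2\lesssim\sum\|Y_k\|_r^2$. Hence $\|R_k-1\|_r+\|R_k'-1\|_r\lesssim\nu$.

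The difference $\Delta_k=R_k-R_k'$ obeys
\[
\Delta_k-\Delta_{k-1}=R_{k-1}(f_k-f_k')+\Delta_{k-1}(f_k'-1).
\]
So $\|\Delta_k\|_r^2\lesssim\nu_q^2+\sum_{j\le k}\|\Delta_{j-1}\|_r^2/\sigma_j^2$, and the discrete Gronwall inequality gives $\|\Delta_k\|_r\lesssim\nu_q$. Finally,
\[
\Delta_K-J=\sum_k\big[(R_{k-1}-1)(f_k-f_k')+(f_k-f_k'-J_k)+\Delta_{k-1}(f_k'-1)\big]
\]
is a sum of martingale differences. Therefore
\[
\|\Delta_K-J\|_2^2\lesssim\sum_k\Big(\frac{\nu^2q_k^2}{\sigma_k^2}+\frac{q_k^2}{\sigma_k^4}+\frac{\nu_q^2}{\sigma_k^2}\Big)\lesssim\nu^2\nu_q^2 .
\]

\textbf{Step 2: Expanding the divergence.} The densities of the merged model are $\bar R=\E[R_K\mid X]$ and $\bar R'=\E[R_K'\mid X]$. By Jensen's inequality, the bounds of Step 1 pass to these conditional expectations. Taylor's theorem and $\E\bar R=\E\bar R'=1$ give
\[
e^{(\alpha-1)\cD_\alpha(P\|Q)}-1=\frac{\alpha(\alpha-1)}2\,\E\big[(\bar R-\bar R')^2\,\Theta\big],\qquad\Theta=\tilde R^{\alpha-2}(\bar R')^{1-\alpha},
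\]
where $\tilde R$ lies between $\bar R$ and $\bar R'$. By the mean value theorem,
\[
|\Theta-1|\lesssim\big(|\bar R-1|+|\bar R'-1|\big)\max\{\bar R,\bar R',1/\bar R,1/\bar R'\}^{2\alpha}.
\]
H\"older's inequality now gives $\|\Theta-1\|_2\lesssim\nu$. We also have $\|\bar R-\bar R'\|_4\lesssim\nu_q$ and $\|\bar R-\bar R'-\E[J\mid X]\|_2\lesssim\nu\nu_q$. Taking logarithms and using $\nu_q\le\nu\le1$, we obtain
\begin{equation}\label{eq:local}
\cD_\alpha(P\|Q)=\frac\alpha2\,\big\|\E[J\mid X]\big\|_2^2+O(\nu\nu_q^2),
\end{equation}
uniformly in the dimension and the gradient maps. It remains to show that the supremum of $\|\E[J\mid X]\|_2$ is $\mu_\circ$.

\textbf{Step 3: The upper bound.} Since $\E J=0$ and polynomials are dense in Gaussian $L^2$, the norm $\|\E[J\mid X]\|_2$ is the supremum of $\E[J\phi(X)]$ over polynomials $\phi$ with mean $0$ and variance $1$. Put $w_k=\E[\nabla\phi(X)\mid X_k^-]$. Gaussian integration by parts in $y_k$, followed by conditioning on $(W,X_k^-)$, gives
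\begin{equation}\label{eq:ibp}
\E[J\phi(X)]=\sum_kq_k\,\E\langle v_k-v_k',w_k\rangle\le2\sum_kq_kc_k\,\E\|w_k\| .
\end{equation}

Let $\phi_m$ be the Hermite component of $\phi$ of degree $m$ under $\cN(0,VI)$, and put $a_m=\E\phi_m(X)^2$. Then $a$ is a probability vector. We use two standard properties of Hermite expansions~\cite{janson}. First, the coordinates of $\nabla\phi_m$ are components of degree $m-1$, and $\E\|\nabla\phi_m(X)\|^2=ma_m/V$. Second, suppose that $X$ is a sum of two independent isotropic Gaussians and we condition on the one with variance $\omega V$. A component of degree $j$ then becomes a component of degree $j$ in that summand, and its squared norm is multiplied by $\omega^j$. Since $X_k^-$ has variance $\omega_kV$,
\begin{equation}\label{eq:mehler}
\E\|w_k\|^2=\frac1V\sum_{m\ge1}m\,a_m\,\omega_k^{m-1}.
\end{equation}
Together with $\E\|w_k\|\le(\E\|w_k\|^2)^{1/2}$, this bounds~\eqref{eq:ibp} by $\mu_\circ$.

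\textbf{Step 4: The lower bound.} Fix a finitely supported probability vector $a$. Let $\psi=\sum_m\sqrt{a_m}\,\mathrm{He}_m/\sqrt{m!}$, where $\mathrm{He}_m$ is the $m$th Hermite polynomial. In dimension $p$, take
\[
\phi(x)=\frac1{\sqrt p}\sum_{j=1}^p\psi\big(x_j/\sqrt V\big).
\]
This function has mean $0$, variance $1$, and Hermite weights $a$. The vector $w_k$ is a function of the current iterate of its run. We may therefore choose gradient maps with $v_k^0=0$ and $v_k=-v_k'=c_kw_k/\|w_k\|$, using $0$ where $w_k=0$. Then~\eqref{eq:ibp} holds with equality.

The quantity $\|w_k\|^2$ is an average of $p$ independent copies of one integrable variable whose mean is~\eqref{eq:mehler}. By the law of large numbers in $L^1$, $\E\|w_k\|$ tends to the square root of~\eqref{eq:mehler} as $p\to\infty$. Taking the supremum over $p$ and $a$ gives $\mu_\circ$. With~\eqref{eq:local}, this proves the first claim.

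If no run contributes more than half of $V$, then $\omega_k\le1/2$ for all $k$. Hence $m\omega_k^{m-1}\le1$ for all $m\ge1$, and the supremum in~\eqref{eq:mucirc} is attained at $a_1=1$. For this choice the $w_k$ are constant, so the gradients above are those of linear losses.
\end{proof}

\end{document}
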